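\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Neff}{N_{\rm eff}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Phase Retrieval with Arbitrary Isometric Measurements\\ by Flat Null Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex refinement of the null vector method is shown to solve phase retrieval approximately, in polynomial time, for every isometric measurement matrix and most signals, once the effective number of intensities exceeds the dimension by a polylogarithmic factor. No randomness, expansion, stability or uniqueness is required of the measurements, and the only data used are the indices of the weak signals. The method extends to isotropic systems of quadratic equations with a Gaussian solution.
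\end{abstract}

\section{Introduction}

Let $A=[a_k]$ be a fixed complex $n\times N$ matrix with nonzero columns and $AA^*=\Id$. Let $x_0\in\IC^n$ have independent entries in $N(0,1)+iN(0,1)$, and put $b=|A^*x_0|$. Phase retrieval asks for a vector $x$ with $|A^*x|=b$. Any matrix of full rank can be made isometric by a change of unknowns. The problem is therefore to rephase a random point of an \emph{arbitrary} $n$-dimensional subspace of $\IC^N$.

Columns may be repeated or nearly so, and $N$ can overstate the amount of data. The covariance matrix of the intensities $b(k)^2/\|a_k\|$ has entries $4|a_k^*a_l|^2/(\|a_k\|\|a_l\|)$. We count the data by its squared trace divided by the trace of its square:
\[
\Neff:=n^2\Big/\sum_{k,l}\frac{|a_k^*a_l|^4}{\|a_k\|^2\|a_l\|^2}\ \le N .
\]

Efficient algorithms are known when $A$ is drawn from particular random ensembles \cite{CSV,CLS,GKK,HL} or is designed for the purpose \cite{ABFM}. One of the simplest is the null vector method of Chen, Fannjiang and Liu \cite{CFL,CFL2}. Let $I$ index the weak signals and let $A_I$ consist of the corresponding columns. The null vector minimizes $\|A_I^*x\|$ on a sphere. For Gaussian matrices it approaches $x_0$, up to a phase, as $N/n\to\infty$ with $|I|$ suitably chosen \cite{CFL}.

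For general $A$ the null vector can fail however large $\Neff/n$ is. If $A$ is block diagonal, it typically lies in one block and misses the data of all the others. Scanning measurements, which couple only neighboring parts of the object, have a similar local structure.

Our starting observation is that this kind of failure is the only one. The vectors that are as weak on $I$ as $x_0$ is are essentially of the form $Hx_0$, where $H$ almost commutes with the measurements. Such a vector fits the data if $H$ is orthogonal. Although $H$ is unknown, the condition $\|H\|\le1$ can be expressed as a known convex constraint on the vector, which we call flatness. Thus we should look for a \emph{long, flat} null vector. The purpose of this paper is to prove that one can be found in polynomial time.

\section{Approximation theorems}

The solution need not be unique, even up to a global phase, so we measure the error by the residual. Throughout, $C$ and $c$ are positive absolute constants. The weak signals are those below their median:
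\[
I_0:=\{k:\ b(k)^2\le (2\ln 2)\|a_k\|^2\}.
\]

\begin{thm}\label{main}
There is a randomized polynomial-time algorithm with the following property. Let $n\ge2$, let $A$ be any matrix as above, and let $2n/\Neff\le\delta\le1$. Let $I$ be any set, possibly depending on $x_0$, such that
\begin{equation}\label{mis}
\sum_{k\in I\triangle I_0}\|a_k\|^2\le\delta n .
\end{equation}
Given only $A$, $\delta$ and $I$, the algorithm returns $\hat x\in\IC^n$ satisfying
\begin{equation}\label{error}
\big\|\,|A^*\hat x|-b\,\big\|\le C\delta^{c}(\log N)\,\|b\|
\end{equation}
with probability at least $1-1/N$.
\end{thm}

\begin{rmk}\rm
Suppose that the columns have equal norms and that the normalized inner products of distinct columns are at most $\mu$ in modulus. Then $n/\Neff\le n/N+\mu^2$. Hence a relative residual $\ep\le 1/2$ is reached for every such tight frame with
\[
N\ge n(\ep^{-1}\log N)^{C},\qquad \mu\le(\ep^{-1}\log N)^{-C}.
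\]
Stability turns \eqref{error} into recovery. If $\min_\alpha\|e^{i\alpha}x-x_0\|\le K\|\,|A^*x|-b\|$ for all $x$, then $\hat x$ has relative error at most $CK\delta^c\log N$. So, at polylogarithmic effective redundancy, every stable isometric measurement scheme can be approximately inverted in polynomial time on most signals. The signal model includes any fixed phase object under one Gaussian random illumination.
\end{rmk}

The method does not depend on the measurements having rank one. For real symmetric $m\times m$ matrices $Q_1,\dots,Q_N$, with $m,N\ge2$, write
\[
\cQ(X)=(\tr Q_kX)_{k},\qquad q(v)=\cQ(vv^\top),\qquad G=(\tr Q_kQ_l)_{k,l},
\]
and assume
\begin{equation}\label{H}
\sum_kQ_k^2=\Id,\qquad \|G\|\le2,\qquad \tr G^2\le\delta m .
\end{equation}
For independent standard Gaussian $x,x'\in\IR^m$ we have $\IE\|q(x')-q(x)\|^2=4m$, which sets the scale of the residual.

\begin{thm}\label{general}
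There is a randomized polynomial-time algorithm with the following property. Let $0<\ep\le1/2$ and let \eqref{H} hold with $\delta\le\exp(-\ep^{-C})\log^{-C}(Nm)$. Let $x\in\IR^m$ be standard Gaussian. Given the $Q_k$, $\delta$, $\ep$ and any data $d$ with $\|d-q(x)\|^2\le\delta m$, the algorithm returns $\hat x\in\IR^m$ satisfying
\[
\|q(\hat x)-q(x)\|^2\le\ep m
\]
with probability at least $1-1/(Nm)$.
\end{thm}

If the $Q_k$ are orthogonal, of equal Frobenius norm, and $\sum Q_k^2=\Id$, one may take $\delta=m/N$. The hypothesis is then just a count of equations. Examples are \emph{any} set of $n\,{\rm polylog}\,n$ Pauli observables of a random pure state in $\IC^n$, and the entries of a Gaussian Gram matrix of rank $r$ on \emph{any} regular graph of degree at least $r\,{\rm polylog}\,m$.

The closest earlier results also use random signals to weaken the assumptions on the measurements. Kimmel and Liu \cite{KL} approximately recover most signals from $n\,{\rm polylog}\,n$ vectors sampled at random from a 2-design. Dudeja and Bakhshizadeh \cite{DB} analyze linearized message passing for Gaussian signals and randomly subsampled Hadamard matrices. Barak et al.\ \cite{BHJKS} solve systems of independent random quadratic equations. Guruswami et al.\ \cite{GHKM} solve semirandom planted Boolean constraint problems on arbitrary hypergraphs, a discrete counterpart of our setting. We know of no earlier guarantee for phase retrieval that holds for all isometric matrices under a counting hypothesis alone. In this generality the semidefinite relaxations of \cite{CSV,WdM} need not be tight, and much of the work lies in the rounding.

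The theorems have limitations. The solutions are approximate, and the exponents are far from practical (the proof gives $c=1/4480$ in \eqref{error}). Schemes with $\Neff=O(n)$, such as one or two diffraction patterns, are not covered. Some excess over the count $2n$ is probably needed, since a computationally hard phase is predicted for random isometries with $N/n$ slightly above $2$ \cite{MLKZ}.

\section{Proof of Theorem \ref{main}}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A \emph{contraction} is a real $m\times m$ matrix of norm at most one. Put $\ell=\log(Nm)$. ``With high probability'' means with probability at least $1-C(Nm)^{-10}$.

Identify $\IC^n$ with $\IR^m$, $m=2n$, and $x_0$ with a standard Gaussian vector $x$. Let $\lambda_k=\|a_k\|^2$, and let $E_k$ be the $m\times2$ matrix with columns $a_k/\|a_k\|$ and $ia_k/\|a_k\|$. Set
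\[
\Pi_k=E_kE_k^\top,\qquad Q_k=\sqrt{\lambda_k}\,\Pi_k,\qquad \rho_{kl}=\|E_k^\top E_l\|=\frac{|a_k^*a_l|}{\|a_k\|\|a_l\|}.
\]
Then $\sum\lambda_k\Pi_k=\Id$, $\sum\lambda_k=n$, $q_k(x)=b(k)^2/\|a_k\|$ and $G_{kl}=2\sqrt{\lambda_k\lambda_l}\rho_{kl}^2$. Since $\sum_l\lambda_l\rho_{kl}^2=1$, the positive vector $(\sqrt{\lambda_k})$ is an eigenvector of $G$ with eigenvalue $2$, so $\|G\|=2$. Also $\tr G^2=4n^2/\Neff\le\delta m$. Thus \eqref{H} holds.

The proof rests on two propositions. The first says that the weak set determines the matrix
\[
S:=\tfrac12\sum_k(x^\top Q_kx-\tr Q_k)\,Q_k .
\]
As $\tr G=m$ and ${\rm rank}\,G\le m^2$, we have $\delta\ge1/m$. Put
\[
\omega=\delta^{1/4},\qquad L=C_1\sqrt\ell,\qquad \eta=C_0\ell^2\delta^{1/56},
\]
where $C_1$ and then $C_0$ are chosen large. We may assume $\eta\le c$, for otherwise $\hat x=0$ satisfies \eqref{error}. In particular $m\ge C\ell$.

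\begin{prop}\label{weak}
With high probability, for every $I$ satisfying \eqref{mis}, the real form $\hat S$ of $(\Id-2A_IA_I^*)/\ln2$ satisfies
\begin{equation}\label{acc}
\hat S=S+\Xi+\sum_k\xi_kQ_k,\qquad \|\Xi\|+m^{-1/2}\|\xi\|\le C\ell^{3/2}\delta^{1/56}.
\end{equation}
\end{prop}

The second proposition, and the definitions leading to it, apply to any system satisfying \eqref{H} and any symmetric $\hat S$ satisfying \eqref{acc}.

\textbf{Energy.} The matrix $\Omega=\sum_{k,l}G_{kl}Q_kQ_l$ is positive semidefinite and has trace at most $\delta m$. Let $P$ be its spectral projection for $[0,\omega^2]$, so that $\tr(\Id-P)\le\omega^2m$. Put $R_k=PQ_kP$ and $R_0=(\Id-\sum_{k}R_k^2)^{1/2}$; sums over $k$ always run from $1$ to $N$. Then
\begin{equation}\label{R0}
\|R_0\|_F^2=\sum_k\|Q_k-R_k\|_F^2\le2\omega^2m .
\end{equation}
The map $\Phi(H)=\sum_kR_kHR_k$ is self-adjoint for the Frobenius inner product, and has norm at most one by Cauchy--Schwarz. Define
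\[
\cE(H):=\langle H,H-\Phi H\rangle=\tfrac12\sum_k\|[R_k,H]\|_F^2+\tfrac12\|R_0H\|_F^2+\tfrac12\|HR_0\|_F^2 .
\]
Clearly $\cE(H^\top)=\cE(H)$ and $\cE(\Id)\le2\omega^2m$. Let $\clip H$ be obtained by replacing each singular value $\sigma$ of $H$ by $\min(\sigma,1)$. For contractions $V,W$ and any $H$,
\begin{equation}\label{leib}
\cE(VW)^{1/2}\le\cE(V)^{1/2}+\cE(W)^{1/2},\qquad \cE(\clip H)\le\cE(H).
\end{equation}
The first inequality is the Leibniz rule. For the second, $\clip$ is the metric projection of complex matrices onto the operator norm ball. It is therefore $1$-Lipschitz in $\|\cdot\|_F$ and commutes with conjugation by $e^{itR_k}$. Differentiating at $t=0$ bounds the commutators. The last two terms do not increase because $\clip H$ equals $H$ times a contraction, on either side.

\textbf{Flat null vectors.} For $v\in\IR^m$ let $J_v$ be the $N\times m$ matrix with rows $(R_kv)^\top$, and let $Y_v$ be the $m\times N^2$ matrix with columns $(1+\eta)^{-1}R_kR_lv$. Thus
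\[
\|Y_v\|_F\le\|v\|,\qquad Y_uY_v^\top=(1+\eta)^{-2}\Phi^2(uv^\top),\qquad q(Pu)-q(Pv)=J_{u+v}(u-v).
\]
For $X\succeq0$ let $\IE_X$ denote expectation over $v\sim N(0,X)$. On quadratic expressions in $v$ it is linear in $X$. With $M=\Id-P\hat SP$, define the convex sets
\begin{align*}
\cK&=\{v:\ \|Y_v\|\le1,\ \|J_v\|\le L,\ \|v\|^2\le2m\},\\
\cS&=\{X\succeq0:\ \IE_XY_vY_v^\top\preceq\Id,\ \IE_XY_v^\top Y_v\preceq\Id,\ \|\cQ(PXP)\|\le L\sqrt{2m},\ \tr X\le2m\},\\
\cS_\beta&=\{X\in\cS:\ \tr MX\le\beta m\},\\
\cK_\beta&=\{v\in\cK:\ vv^\top\preceq X\text{ for some }X\in\cS_\beta\}.
\end{align*}
Note that $v\in\cK$ implies $vv^\top\in\cS$. In Theorem \ref{main}, $M$ is an increasing affine function of $A_IA_I^*$ compressed to the range of $P$, and $\cK_\beta$ is our set of flat null vectors. The paired row and column constraints are modeled on the relaxation for the noncommutative Grothendieck problem \cite{NRV}.

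For the analysis only, define
\[
\Gamma v=Y_vY_x^\top,\qquad \cD(v)=\|v\|^2-\|\Gamma v\|_F^2+\cE(\Gamma v).
\]
Informally, $\Gamma$ recovers $H$ from $Hx$.

\begin{prop}\label{dict}
Assume \eqref{H} and $\eta\le c$. With high probability, $\|\Gamma v\|_F\le\|v\|$ for all $v$, and the following hold for all $\hat S$ satisfying \eqref{acc} and all $\beta\ge\eta$.

{\bf (i)} If $X\in\cS_\beta$ and $H=\Gamma v$, then $\IE_XHH^\top\preceq\Id$, $\IE_XH^\top H\preceq\Id$ and $\IE_X\cD(v)\le C\beta m$. In particular, if $z\in\cK_\beta$, then $\Gamma z$ is a contraction and $\cD(z)\le C\beta m$.

{\bf (ii)} For every contraction $W$ with $\cE(W)\le\beta m$ there is $w\in\cK_{C\beta}$ with $\|\Gamma w-W\|_F^2\le C\beta m$.

{\bf (iii)} If $\beta\le1$ and $z\in\cK_\beta$, then $\|q(Pz)-q(x)\|^2\le C\big(m-\|\Gamma z\|_F^2+\ell\sqrt\beta\,m\big)$.
\end{prop}

On this event $\cD$ is a nonnegative quadratic form, $\cE(\Gamma v)\le\cD(v)$, and
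\begin{equation}\label{inner}
|\langle u,v\rangle-\langle\Gamma u,\Gamma v\rangle|\le\cD(u)^{1/2}\|v\|.
\end{equation}
The two propositions are proved in the subsections below. We first use them to prove the theorem.

\textbf{The algorithm.} Let $C_2$ and then $C_3$ be large constants.
\begin{enumerate}
\item Find $X$ of maximal trace in $\cS_{C_2\eta}$.
\item Draw $v\sim N(0,X)$ and find $z\in\cK_{C_3\sqrt\eta}$ maximizing $\langle v,z\rangle$.
\item Run step 2 independently $\lceil20\ell\rceil$ times, keep the longest $z$, and return $\hat x=Pz$.
\end{enumerate}
All optimization problems in this paper are semidefinite programs of polynomial size, whose feasible sets are polynomially bounded and contain balls of inverse polynomial radius. They can be solved to additive accuracy $1\le\eta m$ in polynomial time. The estimates absorb such errors, and we ignore them.

Fix $x$ for which both propositions hold. Part (ii) with $W=\Id$ gives $\tr X\ge(1-C\sqrt\eta)m$. By (i), the Gaussian matrix $H=\Gamma v$ satisfies
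\begin{equation}\label{ds}
\IE HH^\top\preceq\Id,\quad \IE H^\top H\preceq\Id,\quad \IE\|H\|_F^2\ge(1-C\sqrt\eta)m,\quad \IE\cD(v)\le C\eta m .
\end{equation}

\textbf{$H$ has few small singular values.} Let $h_k=E_k^\top HE_k$ and $r_k=\|E_k^\top H-h_kE_k^\top\|_F$, so that $r_k\le\|[\Pi_k,H]\|_F$. By \eqref{ds}, $\IE\|[Q_k-R_k,H]\|_F^2\le4\|Q_k-R_k\|_F^2$. With \eqref{R0} this gives
\[
\IE\sum_k\lambda_kr_k^2\le\IE\sum_k\|[Q_k,H]\|_F^2\le C\eta m .
\]
The $2\times2$ matrices $\IE h_kh_k^\top$ and $\IE h_k^\top h_k$ are at most the identity. Moreover $\sum\lambda_k\|h_k\|_F^2=\|H\|_F^2-\sum\lambda_kr_k^2$. Hence the nonnegative numbers $\lambda_k(2-\IE\|h_k\|_F^2)$ sum to at most $C\sqrt\eta\,m$. So $\IE\|h_k\|_F^2\ge3/2$ except on a set of indices of $\lambda$-weight at most $C\sqrt\eta\,m$.

For the other indices $\det h_k$ is not identically zero. Indeed, a linear space of singular $2\times2$ matrices has a common kernel line or a common image line, and either would force $\IE\|h_k\|_F^2\le1$. The admissible covariances of $h_k$ form a compact set, so $\IE(\det h_k)^2\ge c$. The Carbery--Wright inequality \cite{CW} states that a quadratic polynomial $p$ in Gaussian variables obeys $\IP(|p|\le s\|p\|_{L^2})\le C\sqrt s$. Therefore, for $0<u<1$,
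\[
\IP(\sigma_{\min}(h_k)\le u)\le\IP(|\det h_k|\le u^{2/3})+\IP(\|h_k\|>u^{-1/3})\le Cu^{1/3}.
\]
Let $t=\eta^{1/5}$, and let $F$ be the spectral projection of $|H|=(H^\top H)^{1/2}$ for $[0,t]$. Since $\sigma_{\min}(h_k)\|E_k^\top F\|_F\le\|E_k^\top HF\|_F+r_k$,
\[
\tr F=\sum_k\lambda_k\|E_k^\top F\|_F^2\le2\sum_k\lambda_k\mathbf 1_{\{\sigma_{\min}(h_k)\le u\}}+\frac2{u^2}\Big(t^2m+\sum_k\lambda_kr_k^2\Big).
\]
Taking $u=t^{3/4}$ yields $\IE\tr F\le C\eta^{1/20}m$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{good}
\tr F\le C\eta^{1/20}m,\qquad \cD(v)\le C\eta m,\qquad \|v\|^2\le Cm .
\end{equation}

\textbf{The maximizer is long.} Assume \eqref{good} and put $W=\clip(\eta^{-1/4}H)$. Then $\langle H,W\rangle\ge\tr|H|-\eta^{1/4}m$, and $\cE(W)\le C\sqrt\eta\,m$ by \eqref{leib}. The vector $w$ given by (ii) is feasible in step 2. Using \eqref{inner} twice, we find that $U=\Gamma z$ satisfies
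\[
\langle H,U\rangle\ge\langle H,\Gamma w\rangle-C\sqrt\eta\,m\ge\tr|H|-C\eta^{1/4}m .
\]
On the other hand, write $H=O|H|$ with $O$ orthogonal, and let $e=\Id-U^\top U$, so that $0\preceq e\preceq\Id$. Then
\[
\langle H,U\rangle=\langle O|H|^{1/2},U|H|^{1/2}\rangle\le\tr|H|-\tfrac12\tr(|H|e).
\]
Since $\Id\preceq|H|/t+F$, it follows that
\[
m-\|z\|^2\le\tr e\le C\eta^{1/4}m/t+\tr F\le C\eta^{1/20}m .
\]

With high probability some trial satisfies \eqref{good}. The longest $z$ then has $m-\|\Gamma z\|_F^2\le m-\|z\|^2+\cD(z)\le C\eta^{1/20}m$. By (iii), $\|q(\hat x)-q(x)\|^2\le C\ell\eta^{1/20}m$. Finally,
\[
\big\|\,|A^*\hat x|-b\big\|^2\le\sum_k\big|\,|a_k^*\hat x|^2-b(k)^2\big|\le\sqrt n\,\|q(\hat x)-q(x)\|,
\]
while $\|b\|^2=\|x\|^2\ge n$ with high probability. The relative residual is at most $C(\ell\eta^{1/20})^{1/4}$, which proves \eqref{error}. \qed

\subsection{Proof of Proposition \ref{weak}}

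A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two groups. The next lemma is a form of the iterated Khintchine inequality of Haagerup and Pisier \cite{HP}; see also \cite{BLNv}.

\begin{lem}\label{chaos}
Let $j\in\{1,2,3\}$, and let $F$ be a smooth function from $\IR^m$ to matrices with at most $(Nm)^2$ rows and columns. Suppose that $F$ and its derivatives of order less than $j$ have Gaussian mean zero. Suppose that, at every point, each flattening of $\nabla^jF$ that separates the row index from the column index has norm at most $K$. Then $\|F(x)\|\le C\ell^{j/2}K$ with high probability.
\end{lem}

\begin{proof}
Let $\|\cdot\|_p$ be the Schatten norm, $p\ge2$, and let $g$ be an independent copy of $x$. Pisier's inequality \cite{Pi} states that
\[
\IE\|F(x)-\IE F\|_p^p\le(\pi/2)^p\,\IE\Big\|\sum_ag_a\partial_aF(x)\Big\|_p^p .
\]
The noncommutative Khintchine inequality \cite{LP} bounds $(\IE\|\sum g_aB_a\|_p^p)^{1/p}$ by $C\sqrt p$ times the larger of the $p$-norms of the block row and the block column formed by the $B_a$. Apply this with $B_a=\partial_aF(x)$, and then repeat the argument for the block row and block column. After $j$ steps we reach the flattenings of $\nabla^jF$. For $p=10\ell$ their $p$-norms are at most $CK$. Markov's inequality finishes the proof.
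\end{proof}

Changing $I_0$ to $I$ changes $\hat S$ by $\sum\xi_kQ_k$ with $\|\xi\|^2\le C\delta n$. So assume $I=I_0$. For $y\in\IR^2$ put $\tau(y)=\|y\|^2/2$, and let $\psi(y)$ equal $-1/\ln2$ if $\tau(y)\le\ln2$ and $1/\ln 2$ otherwise. Each $y_k=E_k^\top x$ is standard Gaussian, and
\[
S=\sum_k\lambda_k(\tau(y_k)-1)\Pi_k,\qquad \hat S=\sum_k\lambda_k\psi(y_k)\Pi_k .
\]
The variable $\tau$ is standard exponential, so $\IE\psi=0$ and $\IE[\psi\cdot(\tau-1)]=\IE(\tau-1)^2=1$.

Let $s=\delta^{1/28}$. Choose a smooth radial $\psi_s$ that equals $\psi$ outside the shell $\{|\tau-\ln2|\le s\}$, with $|\psi_s|\le C$ and third derivatives at most $Cs^{-3}$. Put
\[
\varphi=\psi_s-\alpha_0-\alpha_1(\tau-1),\qquad \alpha_0=\IE\psi_s=O(s),\quad \alpha_1=\IE[\psi_s\cdot(\tau-1)]=1+O(s).
\]
The function $\varphi$ is radial and orthogonal to $1$ and $\tau$, hence to all polynomials of degree at most two. Gaussian integration by parts shows that $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ have mean zero.

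Call $k$ regular if $\sum_l\lambda_l\rho_{kl}^4\le\sqrt\delta$. Since $\sum\lambda_k\lambda_l\rho_{kl}^4\le\delta n$, the other indices have $\lambda$-weight at most $\sqrt\delta\,n$. Define
\[
\Xi=\sum_{k\ \rm regular}\lambda_k\varphi(y_k)\Pi_k .
\]
Let $\mathbf E_i$ be the block row $[\sqrt{\lambda_k}E_k^{\otimes i}]$ over regular $k$. Then $\|\mathbf E_1\|\le1$. The Schur test for $\mathbf E_i^\top\mathbf E_i$, with test vector $(\sqrt{\lambda_k})$, gives
\[
\|\mathbf E_i\|^2\le\max_{k\ \rm regular}\sum_l\lambda_l\rho_{kl}^i .
\]
This is $1$ for $i=2$, and at most $\delta^{1/4}$ for $i\ge3$ by Cauchy--Schwarz. Each relevant flattening of $\nabla^3\Xi$ has the form $\mathbf E_iD\,\mathbf E_{5-i}^\top$, where $1\le i\le4$ and $D$ is block diagonal of norm at most $Cs^{-3}$. One of $i$ and $5-i$ is at least $3$. By Lemma \ref{chaos}, with high probability,
\[
\|\Xi\|\le C\ell^{3/2}s^{-3}\delta^{1/8}=C\ell^{3/2}\delta^{1/56}.
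\]

The remainder $\hat S-S-\Xi$ has the form $\sum\xi_kQ_k$. With high probability $\max_k\tau(y_k)\le C\ell$. Then $|\xi_k|\le C\ell\sqrt{\lambda_k}$ for irregular $k$, and
\[
|\xi_k|\le C\sqrt{\lambda_k}\,(\chi(y_k)+s\ell)\quad\text{for regular }k .
\]
Here $\chi$ is a $(C/s)$-Lipschitz cutoff that equals one on the shell and has $\IE\chi^2\le Cs$. The function $(\sum\lambda_k\chi(y_k)^2)^{1/2}$ of $x$ is $(C/s)$-Lipschitz and has mean at most $C\sqrt{sm}$. As $s^3m\ge1$, Gaussian concentration bounds it by $C\sqrt{\ell sm}$ with high probability. Hence $\|\xi\|\le C\ell\delta^{1/56}\sqrt m$. \qed

\subsection{Proof of Proposition \ref{dict}}

\textbf{Step 1: Gaussian estimates.} Consider the tensor
\[
T(a,b,r,c)=\sum_kR_k(a,b)R_k(r,c).
\]
Each flattening of $T$ that separates one index from the other three has norm at most $\|P\Omega P\|^{1/2}\le\omega$. The flattening $(r,a\,|\,c,b)$ is the matrix of $\Phi$, so the Hilbert--Schmidt norm of $\Phi$ obeys
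\begin{equation}\label{HS}
\|\Phi\|_{HS}^2\le\omega^2m .
\end{equation}
We write, for example, $b\to(a,r,c)$ for a flattening viewed as a linear map. A flattening of two contracted tensors is bounded by writing it as a composition of two such maps, each tensored with an identity.

(a) \emph{For each fixed contraction $W$, $Wx\in\cK$ with high probability.} Inserting $W$ does not increase the norm of any flattening. The two flattenings of the derivative of $J_x$ have norms at most $\sqrt2$ and $1$, by \eqref{H}. So $\|J_{Wx}\|\le L$ by Lemma \ref{chaos}. Next, the coefficient of $x_ax_b$ in the $(r,c)$ entry of $\Phi^2(xx^\top)$ is
\[
\sum_{s,t}T(r,s,c,t)\,T(s,a,t,b).
\]
Its flattening $(b,c)\to(a,r)$ is $b\to(s,a,t)$ followed by $(s,c,t)\to r$, and has norm at most $\omega^2$. The same holds with $a$ and $b$ exchanged. Its flattening $(a,b,c)\to r$ is $(a,b)\to(s,t)$ followed by $(s,c,t)\to r$, and has norm at most $\omega$. The same holds with $r$ and $c$ exchanged. Since $\Phi^2(WW^\top)\preceq\Id$, Lemma \ref{chaos} gives
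\[
\|\Phi^2(Wxx^\top W^\top)\|\le1+C\ell\omega\le(1+\eta)^2 .
\]
Finally $\|Wx\|^2\le\|x\|^2\le2m$ with high probability. This proves (a).

The bound on $J$ also holds with $Q_k$ in place of $R_k$. Taking $W=(\Id+P)/2$, we get with high probability
\begin{equation}\label{cut}
\|q(x)-q(Px)\|\le2L\|x-Px\|\le C\ell\omega\sqrt m .
\end{equation}
Let $S_P=\frac12\sum(x^\top R_kx-\tr R_k)R_k$. Then $PSP-S_P=\sum\xi'_kR_k$ with $2\xi'=q(x)-q(Px)-\cQ(\Id-P)$, so $\|\xi'\|\le C\ell\omega\sqrt m$. Combining this with \eqref{acc} and the last two constraints in $\cS$, we obtain
\begin{equation}\label{MS}
|\tr MX-\tr(\Id-S_P)X|\le\eta m\qquad\text{for all }X\in\cS .
\end{equation}

(b) Let $\theta=\sqrt\omega$. Let $H_j$ be an orthonormal basis of eigenmatrices of $\Phi$ for the eigenvalues $\mu_j$ with $|\mu_j|>\theta$, and let $\Lambda$ be the projection onto their span. \emph{With high probability, for all $v$, the matrix $h=\Lambda(vx^\top)$ satisfies}
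\begin{equation}\label{structure}
\|h\|_F^2\le(1+\eta)\|v\|^2,\qquad |v^\top S_Pv-\langle h,\Phi h\rangle|\le\eta\|v\|^2 .
\end{equation}
View $H_j(r,a)$ as a tensor with three indices. Its flattening $(r,a)\to j$ has norm at most one. Since
\[
H_j(r,a)=\mu_j^{-1}\sum_{s,t}T(r,s,t,a)H_j(s,t),
\]
the flattenings $r\to(j,a)$ and $a\to(j,r)$ have norm at most $\omega/\theta=\theta$.

Let $Z$ have columns $H_jx$, so that the coordinates of $h$ are $Z^\top v$. The matrix $Z^\top Z$ has mean $\Id$ and coefficient tensor $\sum_rH_i(r,a)H_j(r,b)$. Its flattenings factor as follows:
\[
\begin{array}{lll}
(j,b)\to(i,a):& (j,b)\to r,\ \text{ then }\ r\to(i,a),&\text{norm}\le\theta^2;\\
(j,a)\to(i,b):& a\to(i,r),\ \text{ then }\ (j,r)\to b,&\text{norm}\le\theta^2;\\
(j,a,b)\to i:& (j,b)\to r,\ \text{ then }\ (r,a)\to i,&\text{norm}\le\theta .
\end{array}
\]
The fourth flattening is symmetric to the third. Thus $\|Z^\top Z-\Id\|\le C\ell\theta\le\eta$, which is the first claim.

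For the second claim, put $B(r,a;c,b)=\sum_j\mu_jH_j(r,a)H_j(c,b)$ and
\[
K_{ab}(r,c)=T(a,b,r,c)-B(r,a;c,b)-B(r,b;c,a).
\]
Consider the flattening $(c,b)\to(r,a)$. The first two terms give $\Phi-\Phi\Lambda$, of norm at most $\theta$. The third factors through $c\to(j,a)$ and $(j,b)\to r$, so its norm is at most $\theta^2$. As $K_{ab}=K_{ba}$, the same bound holds for $(c,a)\to(r,b)$. The flattenings that isolate $r$ or $c$ have norm at most $\omega+2\theta$. Lemma \ref{chaos} therefore bounds by $C\ell\theta$ the norm of
\[
\tfrac12\sum_{a,b}(x_ax_b-\IE x_ax_b)K_{ab}=S_P-\sum_j\mu_jH_jxx^\top H_j^\top+\sum_j\mu_jH_jH_j^\top .
\]
The last sum has norm at most $\theta^2$, and the quadratic form of the middle sum is $\langle h,\Phi h\rangle$. This proves \eqref{structure}.

\textbf{Step 2: proof of (i).} By (a) we may assume $x\in\cK$. Then $\|Y_x\|\le1$, which gives $\|\Gamma v\|_F\le\|v\|$ and the two matrix inequalities in (i).

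We have $\cD(v)=\|v\|^2-\langle\Gamma v,\Phi\Gamma v\rangle$ and $\Lambda\Gamma v=(1+\eta)^{-2}\Phi^2h$. The component of $\Gamma v$ orthogonal to the range of $\Lambda$ contributes at most $\theta\|v\|^2$ in modulus to $\langle\Gamma v,\Phi\Gamma v\rangle$. Put $\alpha=(1+\eta)\|v\|^2-\|h\|_F^2\ge0$. By \eqref{structure},
\begin{align*}
\cD(v)&=\alpha+\langle h,h-\Phi^5h\rangle+O(\eta\|v\|^2),\\
v^\top(\Id-S_P)v&=\alpha+\langle h,h-\Phi h\rangle+O(\eta\|v\|^2).
\end{align*}
On $[-1,1]$ we have $\frac12(1-\mu)\le1-\mu^5\le5(1-\mu)$. With \eqref{MS} this gives, for $X\in\cS$,
\begin{equation}\label{compare}
\IE_X\cD(v)\le5\tr MX+C\eta m,\qquad \tr MX\le2\,\IE_X\cD(v)+C\eta m .
\end{equation}
The first inequality proves (i) for $X\in\cS_\beta$. The assertion about $z$ follows because all three expressions in (i) are monotone in $X$.

\textbf{Step 3: proof of (ii) and (iii).} The matrix $W$ in (ii) may depend on $x$, so we use a net. Let $\Lambda'$ be the spectral projection of $\Phi$ for $(1/2,1]$. By \eqref{HS} its rank is at most $4\omega^2m$, and $\|W-\Lambda'W\|_F^2\le2\cE(W)$ for every $W$. Cover the ball of radius $\sqrt m$ in its range by at most $(3/\omega)^{4\omega^2m}\le e^{C\omega m}$ closed balls of radius $\omega\sqrt m$. For each ball, choose a contraction of least energy among those that $\Lambda'$ maps into it, if there are any. This gives a deterministic family $\cW$. For every contraction $W$ there is $W'\in\cW$ with
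\begin{equation}\label{net}
\cE(W')\le\cE(W),\qquad \|W-W'\|_F^2\le4\omega^2m+8\cE(W).
\end{equation}

Let $\pi$ be the metric projection onto $\cK$. For fixed $W'\in\cW$ the functions
\[
f_1=\|W'x\|,\qquad f_2=\|Y_{\pi(W'x)}Y_{\pi(x)}^\top-\Phi^2W'\|_F,\qquad f_3=\|q(P\pi(W'x))-q(P\pi(x))\|
\]
of $x$ are Lipschitz, with constants $1$, $2$ and $4L$. Clearly $\IE f_1\le\|W'\|_F$. By (a), $\pi$ can be omitted with probability at least $0.9$. Moreover
\[
\IE\|\Phi^2(W'xx^\top)-\Phi^2W'\|_F^2\le2\|\Phi^2\|_{HS}^2\le2\omega^2m .
\]
Using $W'^\top R_kW'-R_k=W'^\top[R_k,W']+(W'^\top W'-\Id)R_k$, we also have
\begin{align*}
\IE\|q(PW'x)-q(Px)\|^2&=\|\cQ(P(W'W'^\top-\Id)P)\|^2+2\sum_k\|W'^\top R_kW'-R_k\|_F^2\\
&\le8\cE(W')+6(m-\|W'\|_F^2).
\end{align*}
By Markov's inequality these estimates bound the medians of $f_2$ and $f_3$. A Lipschitz function exceeds its mean, or its median, by $t$ times its Lipschitz constant with probability at most $e^{-t^2/2}$. Take $t^2=C(\omega m+\ell)$, so that $4Lt\le\eta\sqrt m$, and apply a union bound over $\cW$. With high probability, for all $W'\in\cW$, the vector $w=\pi(W'x)\in\cK$ satisfies
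\begin{gather}
\|w\|\le\|W'\|_F+\eta\sqrt m,\qquad \|\Gamma w-\Phi^2W'\|_F\le C\eta\sqrt m,\label{t1}\\
\|q(Pw)-q(Px)\|^2\le C\big(\cE(W')+m-\|W'\|_F^2+\eta m\big).\label{t2}
\end{gather}
Here we used $\pi(x)=x$ and $\|\pi(v)\|\le\|v\|$.

Given $W$ as in (ii), take $W'$ from \eqref{net} and the corresponding $w$. Since $\|\Phi^2W'-W'\|_F^2\le2\cE(W')$, we get $\|\Gamma w-W\|_F^2\le C\beta m$. Also, by \eqref{t1},
\[
\cD(w)\le\langle W',W'-\Phi^5W'\rangle+C\eta m\le C\beta m .
\]
So $ww^\top\in\cS_{C\beta}$ by \eqref{compare}, which proves (ii).

For (iii), apply this construction to $W=\Gamma z$. Then
\[
\|z-w\|^2\le\|\Gamma(z-w)\|_F^2+\cD(z-w)\le C\beta m,
\]
and hence $\|q(Pz)-q(Pw)\|^2\le CL^2\beta m$. By \eqref{net}, $m-\|W'\|_F^2\le m-\|\Gamma z\|_F^2+C\sqrt\beta\,m$. Now (iii) follows from \eqref{t2} and \eqref{cut}. \qed

\section{Proof of Theorem \ref{general}}

Take $\hat S=\frac12\sum(d_k-\tr Q_k)Q_k$, which satisfies \eqref{acc}, and fix $x$ for which Proposition \ref{dict} holds. The preceding rounding used the $2\times2$ blocks $h_k$. For general systems the conditions \eqref{ds} do not make $H$ invertible, as Gaussian skew-symmetric $3\times3$ blocks show. We therefore lengthen the flat null vector gradually.

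\begin{prop}\label{augment}
Let $\eta\le\beta\le\ep^{C_4}$, where $C_4$ is a large constant. Given $z\in\cK_\beta$ with $\|z\|^2<(1-\ep)m$, one can find, by solving $C\ep^{-40}\ell$ semidefinite programs, a vector $z'\in\cK_{C\ep^{-42}\beta}$ such that $\|z'\|^2\ge\|z\|^2+c\ep^{80}m$ with high probability.
\end{prop}

Start from $z=0$ and $\beta=\eta$, and apply the proposition until $\|z\|^2\ge(1-\ep)m$. At most $C\ep^{-80}$ rounds are needed, so $\beta\le\eta\exp(C\ep^{-81})$ throughout. The hypothesis on $\delta$ ensures $\eta\le c$, $\beta\le\ep^{C_4}$ and $\ell\sqrt\beta\le\ep$. Since $\delta\ge1/m$, it also ensures $\ep^{-120}\le\log m$. This controls both the running time and the total probability of failure.

At the end, Proposition \ref{dict}(i) and (iii) give $\|q(Pz)-q(x)\|^2\le C\ep m$. Replacing $\ep$ by $\ep/C$ proves the theorem. \qed

\subsection{Proof of Proposition \ref{augment}}

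For a contraction $U$ write $e_U=\Id-U^\top U$ and $f_U=\Id-UU^\top$. For any contraction $W$,
\begin{equation}\label{room}
\|U\pm\tfrac12f_UWe_U\|\le1 .
\end{equation}
Indeed, let $u,v$ be unit vectors and put $\gamma=\frac14(u^\top f_Uu+v^\top e_Uv)$. Then $|u^\top Uv|\le\frac12(u^\top|U^\top|u+v^\top|U|v)\le1-\gamma$, while $\frac12\|f_Uu\|\|e_Uv\|\le\gamma$.

\textbf{Step 1: an increment exists.} This step is a matrix version of the alternating walk used to augment bipartite matchings \cite{GKKh}. Let $U=\Gamma z$, $r=\lceil2/\ep\rceil$ and $D_j=(U^\top)^je_UU^j$. Then
\[
\tr D_0\ge\ep m,\qquad \sum_{j<r}D_j=\Id-(U^\top)^rU^r\preceq\Id,\qquad \tr D_j-\tr D_{j+1}=\tr(f_UD_j)\ge0 .
\]
Thus $\tr D_r\le m/r\le\ep m/2$, and $\tr(f_UD_j)\ge\ep^2m/6$ for some $j<r$. Put $\Delta=\frac12f_U(U^\top)^je_U$. Since $\tr(f_UD_j)=2\langle\Delta,(U^\top)^j\rangle$,
\[
\|\Delta\|_F^2\ge\ep^4m/144 .
\]
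By \eqref{room} and \eqref{leib}, $U\pm\Delta$ are contractions of energy at most $C\ep^{-2}\beta m$. Let $w_\pm$ be the vectors assigned to them by Proposition \ref{dict}(ii), and let $\bar w$ be their midpoint. Then
\[
\|\bar w-z\|^2\le\|\Gamma(\bar w-z)\|_F^2+\cD(\bar w-z)\le C\ep^{-2}\beta m .
\]

\textbf{Step 2: a random direction.} Put $\beta'=C_5\ep^{-2}\beta$ with $C_5$ large. The algorithm solves
\[
\max_{y,X}\ \tr X\quad\text{subject to}\quad X\in\cS_{\beta'},\quad X\succeq yy^\top,\quad\|y-z\|^2\le\beta'm .
\]
Let $X_\pm\succeq w_\pm w_\pm^\top$ witness that $w_\pm\in\cK_{\beta'}$. The pair $(\bar w,\frac12(X_++X_-))$ is feasible, so the optimum satisfies
\[
\tr X\ge\tfrac12\big(\|\Gamma w_+\|_F^2+\|\Gamma w_-\|_F^2\big)\ge\|U\|_F^2+\|\Delta\|_F^2-C\sqrt{\beta'}\,m .
\]
The algorithm draws $v\sim N(0,X-yy^\top)$. Let $V=\Gamma y$ and $H=\Gamma v$. By Proposition \ref{dict}(i), $V$ is a contraction and
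\begin{equation}\label{sub}
\IE HH^\top\preceq f_V,\qquad \IE H^\top H\preceq e_V,\qquad \cD(y)+\IE\cD(v)\le C\beta'm .
\end{equation}
Moreover $\|V-U\|_F^2\le\beta'm$ and $\|V\|_F^2+\IE\|H\|_F^2\ge\tr X-C\beta'm$. Hence $\kappa:=\IE\|H\|_F^2/m\ge\ep^4/200$.

Let $B=f_VHe_V$. Let $F$ and $F'$ be the spectral projections of $f_V$ and $e_V$ for $(\kappa/4,1]$. By \eqref{sub}, $\IE\|FHF'\|_F^2\ge\kappa m/2$. Therefore
\[
\IE\|B\|_F^2\ge(\kappa/4)^4\,\kappa m/2\ge c\ep^{20}m .
\]
Write $B=\sum g_iB_i$ with independent standard Gaussian $g_i$. Both $\sum B_iB_i^\top$ and $\sum B_i^\top B_i$ are at most $\Id$. Wick's formula, with Cauchy--Schwarz for the crossing term, gives
\[
\IE\tr(B^\top B)^2\le\tr\Big(\sum B_i^\top B_i\Big)^2+2\tr\Big(\sum B_iB_i^\top\Big)^2\le3\,\IE\|B\|_F^2 .
\]
Put $\Delta'=\frac12f_V(\clip B)e_V$. As $\sigma\min(\sigma,1)\ge(\sigma^2-\sigma^4/9)/3$ for $\sigma\ge0$, the nonnegative variable $\langle H,\Delta'\rangle=\frac12\langle B,\clip B\rangle$ has mean at least $c\ep^{20}m$. Its second moment is at most $m^2$.

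We also need the energy of $B$. Expand $[R_k,B]$ by the Leibniz rule. By \eqref{sub},
\[
\IE\|[R_k,f_V]H\|_F^2\le\|[R_k,f_V]\|_F^2\le4\|[R_k,V]\|_F^2,
\]
and likewise for $H[R_k,e_V]$. Also $\IE\|R_0B\|_F^2$ and $\IE\|BR_0\|_F^2$ are at most $\|R_0\|_F^2$. Hence $\IE\cE(B)\le C\beta'm$.

By the Paley--Zygmund and Markov inequalities, with probability at least $c\ep^{40}$,
\begin{equation}\label{event}
\langle H,\Delta'\rangle\ge c\ep^{20}m,\quad \|v\|^2\le C\ep^{-40}m,\quad \cD(v)+\cE(B)\le C\ep^{-40}\beta'm,\quad \langle V,\Delta'\rangle\ge0 .
\end{equation}
The last condition costs at most a factor of two, because $v\mapsto-v$ reverses $\Delta'$ and preserves the other three conditions.

\textbf{Step 3: the new vector.} Put $\beta''=C_6\ep^{-40}\beta'$. With $C_6$ and $C_7$ large, the algorithm finds $z'$ maximizing $\langle v,z'\rangle$ subject to
\[
z'\in\cK_{\beta''},\qquad \langle z'-y,y\rangle\ge-C_7\sqrt{\beta''}\,m .
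\]
The vector $z$ is always feasible. Suppose that \eqref{event} holds. By \eqref{room} and \eqref{leib}, $V+\Delta'$ is a contraction of energy at most $C\ep^{-40}\beta'm$. Proposition \ref{dict}(ii) gives $w\in\cK_{\beta''}$ with $\|\Gamma w-V-\Delta'\|_F^2\le\beta''m$. By \eqref{inner} and \eqref{event}, $w$ is feasible, and
\[
\langle v,z'-y\rangle\ge\langle v,w-y\rangle\ge\langle H,\Delta'\rangle-C\ep^{-20}\sqrt{\beta''}\,m\ge c\ep^{20}m .
\]
Thus $\|z'-y\|^2\ge c\ep^{80}m$. For $C_4$ large,
\[
\|z'\|^2=\|y\|^2+2\langle z'-y,y\rangle+\|z'-y\|^2\ge\|z\|^2-C\sqrt{\beta''}\,m+c\ep^{80}m\ge\|z\|^2+\tfrac c2\ep^{80}m .
\]
Drawing $C\ep^{-40}\ell$ independent copies of $v$ and keeping the longest $z'$ completes the proof. \qed

\end{document}
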